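\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vep}{\varepsilon}
\newcommand{\pto}{\overset{P}{\rightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
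\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title[Testing for Interactions and Total Effects]{Testing for Interactions and Total Effects: Products of Nearest Neighbor Graphs and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether independent inputs act on a response separately or jointly is measured by higher order Sobol' indices. We ask whether the vanishing of such an index can be tested when nothing is known about the input distributions or the lower order effects, and how small an index can then be detected. For the first question, we multiply the centered adjacency matrices of the marginal nearest neighbor graphs entry by entry. The resulting statistic has mean exactly zero under the null and, after studentization, a standard normal limit under four moments. This gives a universally consistent test for interactions of any order, and for total effects, with no smoothness assumption, resampling, or sample splitting. For the second question, we determine the minimax rate up to constants. If the tested component is $s$-H\"older, the inputs have total dimension $D$, and the largest has dimension $d_1$, the smallest detectable index is of order $n^{-4s/(4s+D)}+n^{-6s/(4s+D+d_1)}$. The second term is the price of not knowing the marginals.
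\end{abstract}

\maketitle

\section{Introduction}

Deciding whether two groups of covariates interact is a basic step in regression modeling and in global sensitivity analysis. For independent inputs $\bX^1,\bX^2$ and a response $\bY$, this means testing
\begin{align}\label{eq:additive}
H_0:\ \E[\bY\mid \bX^1,\bX^2]=g_1(\bX^1)+g_2(\bX^2)\text{ almost surely, for some }g_1,g_2,
\end{align}
from $n$ i.i.d.\ observations. Equivalently, the second-order Sobol' index is zero. Classical tests of additivity \cite{eubank,gozalo,derbort}, and recent tests of individual ANOVA components \cite{cho}, work with smooth regression functions or regular designs. Optimal rates are known in the white noise model \cite{abramovich} and for a known design \cite{comminges}. A companion problem is to test whether $\bX^2$ contributes to the conditional mean once $\bX^1$ is accounted for. Existing methods rely on accurate regression estimates \cite{lundborg}, on a known covariate distribution \cite{floodgate}, or, for independent inputs, on an empirical process with a distribution-dependent limit \cite{klein}.

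Recently, Chatterjee, Niu, and Bhattacharya \cite{cnb} gave a nearest neighbor test for the first-order hypothesis $\E[\bY\mid\bX]=\E[\bY]$ that needs none of these. Their statistic is exactly unbiased under the null, which is why it has a Gaussian limit in every dimension. They also estimate the second-order index, but do not test it, and they point out that unbiasedness is in general lost once other covariates are controlled for \cite[Remark 4.3]{cnb}. The difficulty is that a null such as \eqref{eq:additive} contains unknown functions, which may be too rough to estimate at any rate.

This leads to the question studied here. Can higher order Sobol' indices be tested with the same freedom from assumptions as the first-order index? If so, what does that freedom cost in power?

\subsection{Summary of Results}

We consider $k\geq2$ independent inputs with arbitrary unknown distributions, and a family of indices that contains the interactions of all orders and the total effects (Section \ref{sec:measures}). We build one nearest neighbor graph per input and take the entrywise product of the suitably centered adjacency matrices. The resulting statistic has the following properties:
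\begin{itemize}
\item Its mean does not depend on the components that are not being tested. Under the null it is exactly zero at every sample size (Proposition \ref{prop:unbiased}).
\item It is consistent (Theorem \ref{thm:consistent}), at a rate that involves only the smoothness of the tested component (Theorem \ref{thm:rate}).
\item Its studentized version is asymptotically standard normal under the null whenever $\bY$ has four moments (Theorem \ref{thm:clt}). The corresponding test is universally consistent (Corollary \ref{cor:test}).
\end{itemize}

In Section \ref{sec:minimax} we find the minimax rate of testing for every smoothness $s>0$ and all input dimensions $d_1\geq\dots\geq d_k$, with no logarithmic gap (Theorem \ref{thm:minimax}). There are two regimes:
\begin{itemize}
\item If $d_1\leq d_2+\dots+d_k+4s$, the rate is the classical one for detecting a signal under a known design. Unknown marginals and arbitrarily rough nuisance components cost nothing. For $s\leq1$ the nearest neighbor test attains this rate, under a density condition on the one-dimensional inputs, if there are any (Corollary \ref{cor:optimal}).
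\item If $d_1>d_2+\dots+d_k+4s$, every test is polynomially less sensitive than the best test that knows the marginals. The optimal exponent is $6s/(4s+2d_1+d_2+\dots+d_k)$.
\end{itemize}
Section \ref{sec:dependent} shows that an arbitrarily small unknown dependence between the inputs rules out tests that are both uniformly valid and consistent. The paper is theoretical and reports no experiments. All proofs are in the Appendix.

\section{Interaction Effects and Total Effects}\label{sec:measures}

Let $\bX=(\bX^1,\dots,\bX^k)$, where $k\geq2$ and the inputs $\bX^j\in\R^{d_j}$ are independent with distributions $P_j$. The coordinates within an input may be dependent, and $P_j$ need not have a density. Put $D=d_1+\dots+d_k$. The response $\bY\in\R^p$ is square integrable and not almost surely constant, and $m(x)=\E[\bY\mid\bX=x]$.

Let $\E_j$ be the operator that integrates the $j$-th argument of a function against $P_j$. For a fixed nonempty $S\subseteq[k]$, define
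\begin{align}\label{eq:theta}
\Delta_S=\prod_{j\in S}(I-\E_j),\qquad f=\Delta_Sm,\qquad \theta=\E\|f(\bX)\|^2,\qquad \eta_S=\frac{\theta}{\E\|\bY-\E\bY\|^2}.
\end{align}
The operator $\Delta_S$ is an orthogonal projection in $L_2(P_{\bX})$, and $f$ is the sum of the Hoeffding components of $m$ indexed by supersets of $S$. Thus $\theta$ is the superset importance of $S$ \cite{liuowen}. Two cases are of particular interest:
\begin{itemize}
\item For $S=[k]$, $\eta_S$ is the Sobol' index of order $k$. When $k=2$, it is the index $\eta_2$ of \cite[Section 6]{cnb}, which vanishes exactly under \eqref{eq:additive}.
\item For $k=2$ and $S=\{2\}$, $\theta=\E\|\E[\bY\mid\bX^1,\bX^2]-\E[\bY\mid\bX^1]\|^2$ is the total effect of $\bX^2$. It vanishes exactly when $\bY$ is conditionally mean independent of $\bX^2$ given $\bX^1$.
\end{itemize}
Our testing problem is
\begin{align}\label{eq:H0}
H_0:\theta=0\qquad\text{versus}\qquad H_1:\theta>0.
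\end{align}
The null says that $m=\sum_{j\in S}g_j$, where $g_j$ does not depend on the $j$-th input. It does not restrict the functions $g_j$ further, and the noise may depend on all the inputs.

\section{Products of Nearest Neighbor Graphs: Unbiasedness and Rate of Convergence}\label{sec:estimation}

Let $(\bY_u,\bX_u)_{1\leq u\leq n}$ be an i.i.d.\ sample. For each $j$, form the directed $K_j$-nearest neighbor graph of $\bX^j_1,\dots,\bX^j_n$. To break ties, give each point an independent uniform mark and prefer the candidate with the closer mark. Define the $n\times n$ matrices
\[
G_j(u,v)=\frac{1}{K_j}\one\{\bX_u^j\to\bX_v^j\},\qquad B_j=\frac12\left(G_j+G_j^\top\right).
\]
For $j\notin S$, put $A_j=B_j$. For $j\in S$, let $A_j$ be the $U$-centered version of $B_j$ \cite{szekely}. That is, $A_j(u,u)=0$ and, for $u\neq v$,
\begin{align}\label{eq:center}
A_j(u,v)=B_j(u,v)-\beta_j(u)-\beta_j(v),\qquad \beta_j(u)=\frac{\sum_{w}B_j(u,w)}{n-2}-\frac{n}{2(n-1)(n-2)}.
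\end{align}
This makes every row of $A_j$ sum to zero. Our estimate of $\theta$ is
\begin{align}\label{eq:Tn}
T_n=\frac{1}{n(n-1)}\sum_{u\neq v}W_{uv}\,\bY_u^\top\bY_v,\qquad\text{where}\quad W_{uv}=\prod_{j=1}^k(n-1)A_j(u,v).
\end{align}
With a single input whose graph has all in-degrees equal, this formula gives the numerator of the estimator in \cite{cnb}.

\begin{proposition}\label{prop:unbiased}
For all $n\geq3$ and $1\leq K_j\leq n-1$, the conditional mean of $T_n$ given the $k$ marginal empirical distributions is unchanged when each $\bY_u$ is replaced by $f(\bX_u)$. In particular, it is zero under $H_0$.
\end{proposition}

The large weights in \eqref{eq:Tn} belong to pairs that are neighbors in every graph. The expected number of such pairs is of order $n^2\prod_j(K_j/n)$, and we need it to diverge.

\begin{assumption}\label{ass:K}
$\max_jK_j/n\to0$ and $\tau_n:=\big(n^2\prod_{j=1}^k(K_j/n)\big)^{-1/2}\to0$.
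\end{assumption}

For two inputs, the second condition is simply $K_1K_2\to\infty$.

\begin{theorem}\label{thm:consistent}
If Assumption \ref{ass:K} holds and $\E\|\bY\|^4<\infty$, then $T_n\pto\theta$.
\end{theorem}

Dividing $T_n$ by the trace of the sample covariance of $\bY$ therefore gives a consistent estimate of $\eta_S$. For the rate, let $\rho_j$ be the distance from $\bX_1^j$ to its $K_j$-th nearest neighbor.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:K} hold, let $\|\bY\|\leq1$, and suppose $\|f(x)-f(x')\|\leq L\|x-x'\|^s$ for some $s\in(0,1]$. Then, for large $n$,
\[
\E|T_n-\theta|\leq C\bigg(\tau_n+\sqrt{\theta}\,\Big(\frac1n+\sum_{j=1}^k\E\rho_j^{2s}\Big)^{1/2}\bigg),
\]
where $C$ depends only on $k$, $L$, and the dimensions.
\end{theorem}

These three results are proved in Appendix \ref{app:estimation}.

\begin{remark}
The estimator $\hat\eta_2$ of \cite{cnb} subtracts two marginal nearest neighbor estimates from a joint one, and their biases need not cancel under the null. For example, let $\bX^1,\bX^2$ be uniform on the unit sphere of $\R^d$, let $\bY=\bX^1$, and fix the number of neighbors. Since $\bY_u^\top\bY_v=1-\frac12\|\bX_u^1-\bX_v^1\|^2$, the three numerators have biases of order $n^{-1/(d-1)}$ (joint graph), $n^{-2/(d-1)}$ (graph of $\bX^1$), and zero (graph of $\bX^2$). For $d\geq4$, the null bias is therefore much larger than $n^{-1/2}$.
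\end{remark}

\begin{remark}
Outside the union of the $k$ graphs, $W_{uv}$ agrees with a matrix of rank at most $2^k$. Once the graphs are built, $T_n$ and the variance estimate below can thus be computed in $O(n\sum_jK_j)$ operations. For two inputs, one may take $K_1=K_2=\lceil\log n\rceil$.
\end{remark}

\begin{remark}
Friedman and Rafsky \cite{friedman} counted the common edges of two proximity graphs to test independence. Entrywise products of centered kernel or distance matrices are used to measure joint dependence in \cite{sejdinovic,chakraborty}. The closest idea is the kernel ANOVA decomposition of Da Veiga \cite{daveiga}, which uses products of kernels centered with respect to the input distributions. With fixed kernels, such statistics target kernel discrepancies instead of $\theta$. In \eqref{eq:Tn} the weights are local and depend on the whole sample, so a different analysis is needed.
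\end{remark}

\section{Testing for Interactions and Total Effects}\label{sec:test}

The null variance of $T_n$ can be estimated without fitting any part of $m$. Define
\begin{align}\label{eq:sigmahat}
\hat\sigma_n^2=\frac{2}{n^2(n-1)^2}\sum_{u\neq v}W_{uv}^2\,(\bY_u^\top\bY_v)^2,
\end{align}
and write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:clt}
If Assumption \ref{ass:K} holds and $\E\|\bY\|^4<\infty$, then under $H_0$,
\[
\sup_{z\in\R}\big|\P(T_n\leq z\hat\sigma_n)-\Phi(z)\big|\to0.
\]
For each $c>0$, the convergence is uniform over all null distributions with $\|\bY\|\leq1$ and $\E[\bY\bY^\top\mid\bX]\succeq cI$.
\end{theorem}

The central limit theorem in \cite{cnb} is proved conditionally on the covariates. That is not possible here, since $T_n$ is not centered given the covariates. The proof, in Appendix \ref{app:clt}, has three steps:
\begin{itemize}
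\item[(1)] We condition only on the $k$ marginal samples. The observed covariates are then a Latin hypercube sample from a grid of $n^k$ points.
\item[(2)] We expand the moments of $T_n$ over multigraphs, as is classical for permutation statistics \cite{daniels}. Under $H_0$, the function at a leaf is a sum of terms that each ignore one input, and the zero row sums for that input produce a cancellation. Only unions of double edges survive (Lemma \ref{lem:moments}).
\item[(3)] We remove the boundedness used in step (2) by a truncation that preserves the null.
\end{itemize}

For $\alpha\in(0,1)$, let $\phi_n=\one\{T_n>\Phi^{-1}(1-\alpha)\,\hat\sigma_n\}$.

\begin{corollary}\label{cor:test}
Let Assumption \ref{ass:K} hold and $\E\|\bY\|^4<\infty$.
\begin{itemize}
\item (Level) If $\theta=0$, then $\E\phi_n\to\alpha$.
\item (Consistency) If $\theta>0$, then $\E\phi_n\to1$.
\end{itemize}
\end{corollary}

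\begin{remark}
The nuisance components act on $T_n$ as additional noise. Subtracting from $\bY$ any fixed $g(\bX)\in L_4$ with $\Delta_Sg=0$, such as a constant or an additive fit from earlier data, leaves $\theta$ unchanged. This can reduce the variance, and the test remains valid however poor the fit is.
\end{remark}

\section{The Minimax Rate of Testing}\label{sec:minimax}

We now ask how small $\theta$ can be and still be detected. Label the inputs so that $d_1\geq\dots\geq d_k$, and fix $s,L>0$. The H\"older ball $\mathcal H^s(L)$ consists of the functions on $[0,1]^D$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.

Consider all distributions with independent inputs $\bX^j\in[0,1]^{d_j}$ and $\|\bY\|\leq1$. Let $\cP_0$ consist of those with $\theta=0$. Let $\cP_1(\varrho)$ consist of those with $\theta\geq\varrho$ for which $f$ has a version with coordinates in $\mathcal H^s(L)$. Neither class places a regularity condition on the marginals or on $m-f$. Put
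\begin{align}\label{eq:rate}
\varrho_n=n^{-\frac{4s}{4s+D}}+n^{-\frac{6s}{4s+D+d_1}}.
\end{align}

\begin{theorem}\label{thm:minimax}
For every $\alpha\in(0,1)$ there are constants $c,C>0$ such that the following hold for large $n$.
\begin{itemize}
\item[$(1)$] (Upper bound) There is a test with level at most $\alpha$ on $\cP_0$ and power at least $1-\alpha$ on $\cP_1(C\varrho_n)$.
\item[$(2)$] (Lower bound) Every test $\phi$ satisfies $\sup_{\cP_0}\E\phi+\sup_{\cP_1(c\varrho_n)}\E(1-\phi)\geq1-\alpha$.
\end{itemize}
If tests are allowed to depend on $P_1,\dots,P_k$, both statements hold with $\varrho_n$ replaced by $n^{-4s/(4s+D)}$.
\end{theorem}

The proof is in Appendix \ref{app:minimax}. The first term of \eqref{eq:rate} is Ingster's rate for a squared $L_2$ norm \cite{ingster}. The second term dominates exactly when
\begin{align}\label{eq:unbalanced}
d_1>d_2+\dots+d_k+4s.
\end{align}
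In that regime the hardest alternatives oscillate on a scale finer than the typical spacing of the points $\bX^1_u$. All the information is then carried by unusually close pairs. An unknown $P_1$ can produce many more close pairs that carry no signal, and the data cannot tell the two kinds apart. For example, a Lipschitz interaction between a ten-dimensional input and a scalar input has detection threshold $n^{-4/15}$ with known marginals and $n^{-6/25}$ with unknown ones.

The test that proves part (1) in general splits the sample and uses a conservative threshold. In the following range, the pivotal test of Section \ref{sec:test} already attains the rate.

\begin{corollary}\label{cor:optimal}
Suppose $s\leq1$ and \eqref{eq:unbalanced} fails, and take $K_j=\lceil n^{1-2d_j/(4s+D)}\rceil$. Fix $c>0$, and for each $j$ with $d_j=1$ require $P_j$ to have a density at least $c$ on $[0,1]$. Then Assumption \ref{ass:K} holds, and for every $M_n\to\infty$, $\E\phi_n\to1$ uniformly over such distributions in $\cP_1(M_n\varrho_n)$.
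\end{corollary}

Both tests use the value of $s$. We do not address adaptation.

\begin{remark}
The second term of \eqref{eq:rate} is a regression counterpart of the two-thirds power in the sample complexity of closeness and independence testing for discrete distributions \cite{chan,dk}. We borrow two ideas from that literature: hiding light atoms among heavy ones, and flattening the unknown distribution with part of the sample. To handle arbitrary $s$ and arbitrary marginals, we flatten by a ridge inverse of multiscale polynomial features. This is related to spectrally regularized kernel tests \cite{hagrass}. A rough unknown design also slows down variance estimation when $s>1$ \cite{aronow}. The loss found here concerns testing and occurs for every $s>0$.
\end{remark}

\section{Dependent Inputs}\label{sec:dependent}

Independence of the inputs is part of the definition of Sobol' indices, but \eqref{eq:additive} makes sense without it. The next result is a variant of the hardness theorem of Shah and Peters \cite{shah}, and uses their idea of hiding information in the fine structure of a covariate. It is proved in Appendix \ref{app:dependent}.

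\begin{proposition}\label{prop:dependent}
Let $k=2$ and $\vep\in(0,1)$. Let $\mathcal D_\vep$ be the class of distributions under which $\bX$ has a density on $[0,1]^D$ with values in $[1-\vep,1+\vep]$, and $Y\in\{-1,1\}$ is a function of $\bX^1$ alone. Under $Q$, let $\bX$ be uniform and $Y\in\{-1,1\}$, with $|m|\leq\vep$ and $\E_2m=0$. Then, for every $n$ and every test $\phi$,
\[
\E_Q\phi\leq\sup_{P\in\mathcal D_\vep}\E_P\phi.
\]
\end{proposition}

One may take $m$ to be a nonzero pure interaction. Hence a test that is uniformly valid under slight dependence cannot be universally consistent.

\begin{thebibliography}{99}\small
\bibitem{abramovich} F. Abramovich, I. De Feis, and T. Sapatinas. Optimal testing for additivity in multiple nonparametric regression. \emph{Ann. Inst. Statist. Math.}, 61, 2009.
\bibitem{aronow} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
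\bibitem{chakraborty} S. Chakraborty and X. Zhang. Distance metrics for measuring joint dependence with application to causal inference. \emph{J. Amer. Statist. Assoc.}, 114, 2019.
\bibitem{chan} S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.
\bibitem{cnb} A. Chatterjee, Z. Niu, and B. B. Bhattacharya. Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692, 2026.
\bibitem{cho} Y. Cho and M. Liu. Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753, 2026.
\bibitem{comminges} L. Comminges and A. S. Dalalyan. Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. \emph{Electron. J. Stat.}, 7, 2013.
\bibitem{daniels} H. E. Daniels. The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika}, 33, 1944.
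\bibitem{daveiga} S. Da Veiga. Kernel-based ANOVA decomposition and Shapley effects: application to global sensitivity analysis. arXiv:2101.05487, 2021.
\bibitem{derbort} S. Derbort, H. Dette, and A. Munk. A test for additivity in nonparametric regression. \emph{Ann. Inst. Statist. Math.}, 54, 2002.
\bibitem{dk} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.
\bibitem{eubank} R. L. Eubank, J. D. Hart, D. G. Simpson, and L. A. Stefanski. Testing for additivity in nonparametric regression. \emph{Ann. Statist.}, 23, 1995.
\bibitem{friedman} J. H. Friedman and L. C. Rafsky. Graph-theoretic measures of multivariate association and prediction. \emph{Ann. Statist.}, 11, 1983.
\bibitem{gozalo} P. L. Gozalo and O. B. Linton. Testing additivity in generalized nonparametric regression models with estimated parameters. \emph{J. Econometrics}, 104, 2001.
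\bibitem{hagrass} O. Hagrass, B. K. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 52, 2024.
\bibitem{ingster} Y. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{klein} T. Klein and P. Rochet. Test comparison for Sobol indices over nested sets of variables. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10, 2022.
\bibitem{liuowen} R. Liu and A. B. Owen. Estimating mean dimensionality of analysis of variance decompositions. \emph{J. Amer. Statist. Assoc.}, 101, 2006.
\bibitem{lundborg} A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth. The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.}, 52, 2024.
\bibitem{mourtada} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
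\bibitem{sejdinovic} D. Sejdinovic, A. Gretton, and W. Bergsma. A kernel test for three-variable interactions. In \emph{NeurIPS}, 2013.
\bibitem{shah} R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48, 2020.
\bibitem{stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 1977.
\bibitem{szekely} G. J. Sz\'ekely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.}, 42, 2014.
\bibitem{floodgate} L. Zhang and L. Janson. Floodgate: inference for model-free variable importance. arXiv:2007.01283, 2020.
\end{thebibliography}

\appendix

\section{Proofs of Proposition \ref{prop:unbiased}, Theorem \ref{thm:consistent}, and Theorem \ref{thm:rate}}\label{app:estimation}

Constants in $\lesssim$ and $O(\cdot)$ may depend on $k$, the dimensions, and the fixed parameters $r,s,L,\alpha$ where these appear. They do not depend on $n$, the $K_j$, or the distribution. We write $(n)_v=n(n-1)\cdots(n-v+1)$ and
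\[
q=\prod_{j=1}^k\frac{K_j}{n},\qquad \tau=\tau_n=(n^2q)^{-1/2}.
\]

Generate the sample as follows. For each $j$, draw $\xi^j_1,\dots,\xi^j_n$ i.i.d.\ from $P_j$, together with their marks, and a uniform permutation $\pi_j$ of $[n]$, all independently. Put $\bX_u^j=\xi^j_{\pi_j(u)}$, and then draw the responses independently from their conditional distributions. This gives an i.i.d.\ sample with the correct law. Write $\E_*$ and $\Var_*$ for moments conditional on $\xi$.

From now on $G_j,B_j,A_j$ denote the matrices built from $\xi^j_1,\dots,\xi^j_n$. Their construction commutes with relabeling, so
\[
W_{uv}=\prod_j(n-1)A_j(\pi_j(u),\pi_j(v)).
\]
The elementary facts we need about these matrices are in Lemma \ref{lem:graphs}.

For $a\in[n]^k$, let $\xi_a=(\xi^1_{a_1},\dots,\xi^k_{a_k})$. Each $\xi_a$ has law $P_{\bX}$, so an identity valid $P_{\bX}$-almost everywhere holds almost surely on the whole grid. Functions are identified with their restrictions to the grid, with inner product $\langle g,g'\rangle=n^{-k}\sum_ag(\xi_a)^\top g'(\xi_a)$. A matrix with subscript $j$ acts on the index $a_j$. In particular, $\Pi_j$ denotes $I-\one\one^\top/n$ acting on $a_j$. Put $\Pi_S=\prod_{j\in S}\Pi_j$, $G_J=\prod_{j\in J}G_j$, $A=\prod_jA_j$, and $B=\prod_jB_j$.

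A \emph{response} is an integrable $\R^p$-valued function $U$ of $(\bY,\bX)$. It is \emph{null} if $\Delta_S\E[U\mid\bX]=0$. Define
\[
T(U,U')=\frac1{(n)_2}\sum_{u\neq v}W_{uv}U_u^\top U_v',\qquad
|U|_t=\Big(n^{-k}\sum_a\E\big[\|U\|^t\mid\bX=\xi_a\big]\Big)^{1/t},
\]
with the usual modification for $t=\infty$. The form $T$ is symmetric and bilinear, $T_n=T(\bY,\bY)$, and $\E|U|_t^t=\E\|U\|^t$.

\begin{lemma}\label{lem:mean}
We have $\E_*T_n=\langle f,Af\rangle$ and $\E|\Pi_Sf-f|_2^2\leq k\theta/n$. Moreover,
\[
\big|\E_*T_n-|f|_2^2\big|\lesssim|f|_2\Big(\sum_j|G_jf-f|_2+|\Pi_Sf-f|_2+\frac{|f|_2}{n}\Big).
\]
\end{lemma}

For higher moments, fix $r\geq1$, responses $U^1,\dots,U^{2r}$, and exponents $t_i\in[1,\infty]$ with $\sum_i1/t_i=1$. Put $\cN=\prod_i|U^i|_{t_i}$. The product $\prod_{e=1}^rT(U^{2e-1},U^{2e})$ is a sum over indices $(u_1,\dots,u_{2r})$ with $u_{2e-1}\neq u_{2e}$. The pattern of equalities among these indices defines a loopless multigraph $H$: its vertices are the classes of equal indices, and its $e$-th edge joins the class $x_{2e-1}$ of $u_{2e-1}$ to the class $x_{2e}$ of $u_{2e}$. Let $I(H)$ be the $\E_*$-expectation of the sum of all terms with pattern $H$. Then
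\[
\E_*\prod_{e=1}^rT(U^{2e-1},U^{2e})=\sum_HI(H).
\]
A \emph{double edge} is a component with two vertices and two edges.

\begin{lemma}\label{lem:moments}
Let Assumption \ref{ass:K} hold, let $n$ be large, and let $H$ have $v$ vertices and $c$ components.
\begin{itemize}
\item[$(1)$] $|I(H)|\lesssim\cN\tau^{2r}n^vq^{v-c}$.
\item[$(2)$] If every component $H'$ has two vertices, then $|I(H)-\prod_{H'}I(H')|\lesssim n^{-1}\cN\tau^{2r}n^vq^{v-c}$.
\item[$(3)$] If all $U^i$ are null and some component is not a double edge, then $|I(H)|\lesssim\delta_n\cN\tau^r$, where $\delta_n=\max\{\tau,\max_j(K_j/n)^{1/2}\}\to0$.
\end{itemize}
\end{lemma}

The two lemmas are proved in Appendices \ref{app:mean} and \ref{app:moments}. We first deduce the results of Section \ref{sec:estimation}.

For $r=2$, the pattern is a double edge, a path, or two disjoint edges. The bound in (1) is then $\cN\tau^2$, $\cN/n$, or $\cN$, respectively. By (2), the last pattern cancels the squared mean up to $O(\cN/n)$. Hence, if $1/t+1/t'=1/2$,
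\begin{align}\label{eq:var}
\Var_*T(U,U')\lesssim(n^{-1}+\tau^2)\,|U|_t^2|U'|_{t'}^2.
\end{align}
If $U$ and $U'$ are both null, then (1) and (3) give
\begin{align}\label{eq:nullvar}
\E_*T(U,U')^2\lesssim\tau^2|U|_4^2|U'|_4^2.
\end{align}

\begin{proof}[Proof of Proposition \ref{prop:unbiased}]
The marginal empirical distributions are functions of $\xi$. Apply the first identity of Lemma \ref{lem:mean} to $\bY$ and to $f(\bX)$, and note that $\Delta_Sf=f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
Lemmas \ref{lem:mean} and \ref{lem:graphs}(3) give $\E_*T_n\pto\theta$. By \eqref{eq:var} with $t=t'=4$, $\E\Var_*T_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The response $U=\bY-f(\bX)$ is null and bounded by $1+2^k$, and
\[
T_n=T(U,U)+T(f,\bY+U).
\]
The first term has conditional mean zero and is controlled by \eqref{eq:nullvar}. For the second, use \eqref{eq:var} with $t=2$ and $t'=\infty$. Since $\theta\leq1$, this gives $\E|T_n-\E_*T_n|\lesssim\tau+\sqrt{\theta/n}$.

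Next, $\E|G_jf-f|_2^2\leq L^2\E\rho_j^{2s}$, and $\Var|f|_2^2\lesssim\theta/n$ by Lemma \ref{lem:graphs}(3). Lemma \ref{lem:mean} and the Cauchy--Schwarz inequality now give the required bound on $\E|\E_*T_n-\theta|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}\label{app:mean}
The pairs $(\pi_j(1),\pi_j(2))$ are independent and uniform over distinct indices, and each $A_j$ has zero diagonal. Therefore
\[
\E_*T_n=\frac{(n-1)^k}{(n)_2^k}\sum_{a,b}m(\xi_a)^\top m(\xi_b)\prod_jA_j(a_j,b_j)=\langle m,Am\rangle.
\]
The difference $m-f$ is a sum of functions that each ignore some input $j\in S$, and $A_j$ annihilates such a function. As $A$ is symmetric, $\langle m,Am\rangle=\langle f,Af\rangle$.

For $j\in S$ we have $\E_jf=0$, so $(I-\Pi_j)f$ is an average of $n$ conditionally independent centered terms. Thus $\E|(I-\Pi_j)f|_2^2=\theta/n$. The second claim follows from $I-\Pi_S\preceq\sum_{j\in S}(I-\Pi_j)$.

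By Lemma \ref{lem:graphs}, all the matrices involved have bounded operator norm, and $\|A-\Pi_SB\Pi_S\|_{\mathrm{op}}\lesssim1/n$. Hence
\[
|\langle f,Af\rangle-\langle f,Bf\rangle|\lesssim|f|_2\big(|\Pi_Sf-f|_2+|f|_2/n\big).
\]
Finally, $\langle f,Bf\rangle=2^{-k}\sum_{J\subseteq[k]}\langle G_Jf,G_{[k]\setminus J}f\rangle$, and telescoping gives $|G_Jf-f|_2\lesssim\sum_j|G_jf-f|_2$. \qed

\subsection{Proof of Lemma \ref{lem:moments}}\label{app:moments}
Let $V$ be the vertex set of $H$. For a map $a=(a_1,\dots,a_k):V\to[n]^k$, give each vertex $x$ an independent observation with covariate $\xi_{a(x)}$. Let $\Psi(a)$ be the expectation of $\prod_e(U^{2e-1}_{x_{2e-1}})^\top U^{2e}_{x_{2e}}$, and put
\[
w(a)=\prod_j\prod_eA_j\big(a_j(x_{2e-1}),a_j(x_{2e})\big).
\]
There are $(n)_v$ index tuples with pattern $H$, and each $\pi_j$ induces a uniform injection $V\to[n]$. Thus
\[
I(H)=\Big(\frac{(n-1)^{k-1}}{n}\Big)^r(n)_v^{1-k}\sum_{a_1,\dots,a_k\text{ injective}}\Psi(a)w(a).
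\]

Apply M\"obius inversion on the partition lattice to each of the $k$ injectivity constraints. This writes $I(H)$ as a linear combination, with bounded coefficients, of terms $I(\cQ_1,\dots,\cQ_k)$. Here $\cQ_j$ is a partition of $V$, and the requirement that $a_j$ be injective is replaced by the requirement that it be constant on the classes of $\cQ_j$. The term in which all classes are singletons has coefficient one.

If some quotient $H/\cQ_j$ has a loop, the term vanishes because $A_j$ has zero diagonal. Otherwise, let $H/\cQ_j$ have $v_j$ vertices and $c_j$ components. Choose a spanning forest. Use the bounded absolute row sums of $A_j$ on its $v_j-c_j$ edges, and $|A_j|\lesssim1/K_j$ on the other edges. For every vertex $x$ and every $b\in[n]^k$, this gives
\[
\sum_{a:\,a(x)=b}|w(a)|\lesssim n^{-k}\prod_jn^{c_j}K_j^{v_j-c_j-r},
\]
where the sum runs over the maps allowed by the partitions. By H\"older's inequality,
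\[
|\Psi(a)|\leq\prod_i\E\big[\|U^i\|^{t_i}\mid\bX=\xi_{a(x_i)}\big]^{1/t_i}.
\]
A second application of H\"older's inequality, with weights $|w(a)|$, yields
\begin{align}
|I(\cQ_1,\dots,\cQ_k)|&\lesssim\cN\,n^{(k-2)r-(k-1)v}\prod_jn^{c_j}K_j^{v_j-c_j-r}\nonumber\\
&=\cN\tau^{2r}n^vq^{v-c}\prod_jK_j^{-(v-v_j)}\Big(\frac{K_j}{n}\Big)^{c-c_j}.\label{eq:master}
\end{align}
Every factor of the last product is at most one, which proves (1).

In the setting of (2), a nontrivial partition that creates no loop merges different components. Then $v_j<v$ and $c_j<c$, which gains a factor $1/n$ in \eqref{eq:master}. The all-singleton term equals $((n)_2^c/(n)_{2c})^{k-1}\prod_{H'}I(H')$, and this prefactor is $1+O(1/n)$. This proves (2).

For (3), call a vertex of degree one a leaf. At a leaf $x_i$, the function $\Psi$ depends on $U^i$ only through $\bar U=\E[U^i\mid\bX]$, and it does so linearly. Since $U^i$ is null, $\Pi_S\bar U=0$ on the grid. Hence
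\[
\bar U=\sum_{j\in S}g_j,\qquad g_j=(I-\Pi_j)\prod_{l\in S,\,l<j}\Pi_l\,\bar U.
\]
The grid function $g_j$ does not depend on its $j$-th index, and $|g_j|_{t_i}\leq2^k|U^i|_{t_i}$. Expanding at every leaf, we may assume that each leaf is assigned an input $j\in S$ and carries such a function $g_j$. The bound \eqref{eq:master} still applies. Let $\ell_j$ be the number of leaves assigned to $j$, and let $b_j$ be the number of single-edge components containing at least one such leaf.

Suppose a leaf $x$ assigned to $j$ is a singleton of $\cQ_j$. Then $a_j(x)$ appears in one factor $A_j$ and nowhere else, so summing over it gives zero. In a nonvanishing term, therefore, every such leaf lies in a class of size at least two, and $v-v_j\geq\ell_j/2$. If the leaf belongs to a single-edge component, its class cannot contain its neighbor, so that component is merged with another one. Hence $c-c_j\geq b_j/2$. By \eqref{eq:master}, the term is at most a constant times
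\[
\cN\tau^r\cdot\Big\{\tau^rn^vq^{v-c}\prod_jK_j^{-\ell_j/2}(K_j/n)^{b_j/2}\Big\}.
\]

The expression in braces factors over the components of $H$. Put $\lambda=nq$, so that $n\lambda=\tau^{-2}$. Since $k\geq2$, we have $\lambda\leq\delta_n^2K_j$ for every $j$. Also $\lambda\tau=\sqrt q\leq\delta_n$. There are two kinds of components.
\begin{itemize}
\item A single edge contributes $\tau^{-1}(nK_j)^{-1/2}$ if both ends are assigned to $j$. It contributes the smaller quantity $\tau^{-1}n^{-1}$ if they are assigned to different inputs. In either case the factor is at most $\max_j(\lambda/K_j)^{1/2}\leq\delta_n$.
\item Consider a component with $e\geq2$ edges, $v'$ vertices, and $\ell$ leaves, and put $y=v'-\ell/2$. Counting degrees gives $y\leq e$. Also $y\geq2$, because $\ell=0$ when $v'=2$, and $\ell\leq v'-1$ when $v'\geq3$. The factor is at most
\[
\tau^{e-2}\lambda^{v'-2}(\delta_n^2/\lambda)^{\ell/2}=\delta_n^\ell\,\tau^{e-2}\lambda^{y-2}\leq\delta_n^\ell\max\{\tau,\lambda\tau\}^{e-2}\leq\delta_n^{\ell+e-2}.
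\]
\end{itemize}
Thus a double edge ($e=2$, $\ell=0$) contributes at most one, and every other component contributes at most $\delta_n$. This proves (3). \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Let $\sigma_n^2=\E_*\hat\sigma_n^2$. When all responses equal $\bY$, a double edge has $I(H)=\sigma_n^2/2$. By Lemma \ref{lem:moments}(1), whether or not $H_0$ holds,
\begin{align}\label{eq:sigmaupper}
\sigma_n^2\lesssim\tau^2|\bY|_4^4.
\end{align}

\subsection{A Lower Bound on the Variance}
Let $\Gamma(x)=\E[\bY\bY^\top\mid\bX=x]$, viewed as a vector with the Frobenius norm. Then
\[
\sigma_n^2=\frac{2(n-1)^k}{(n)_2\,n^k}\sum_{a,b}\Tr\big(\Gamma(\xi_a)\Gamma(\xi_b)\big)\prod_jA_j(a_j,b_j)^2,
\]
and every term is nonnegative. On an edge of the $j$-th graph, $A_j\geq1/(2K_j)-O(1/n)\geq1/(3K_j)$ for large $n$. Thus $A_j(a_j,b_j)^2\geq G_j(a_j,b_j)/(9K_j)$, and
\begin{align}\label{eq:sigmalower}
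\sigma_n^2\gtrsim\tau^2\langle\Gamma,G_{[k]}\Gamma\rangle,\qquad
\langle\Gamma,G_{[k]}\Gamma\rangle\pto\E\|\Gamma(\bX)\|_F^2\geq\|\E\bY\bY^\top\|_F^2>0.
\end{align}
The limit follows from Lemma \ref{lem:graphs}(3). If $\Gamma\succeq cI$, then $\langle\Gamma,G_{[k]}\Gamma\rangle\geq c^2$ almost surely.

\subsection{Bounded Responses}
Let $\bY$ be null and bounded. By Lemma \ref{lem:moments}(3), the patterns that are not unions of double edges contribute $o(\tau^r)$ to $\E_*T_n^r$. There are no unions of double edges when $r$ is odd, and there are $(r-1)!!\,2^{r/2}$ when $r$ is even. By Lemma \ref{lem:moments}(2), each contributes $(\sigma_n^2/2)^{r/2}+O(\tau^r/n)$. Hence, for $Z\sim N(0,1)$,
\begin{align}\label{eq:momentlimit}
\E_*T_n^r=\sigma_n^r\,\E Z^r+o(\tau^r).
\end{align}

Similarly, $\E_*\hat\sigma_n^4$ is four times the sum of $I(H)$ over the patterns with $r=4$, $(u_1,u_2)=(u_3,u_4)$, and $(u_5,u_6)=(u_7,u_8)$. Exactly one of these consists of two double edges. Therefore
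\begin{align}\label{eq:varlimit}
\Var_*\hat\sigma_n^2=o(\tau^4).
\end{align}

The errors in \eqref{eq:momentlimit} and \eqref{eq:varlimit} are uniform in $\xi$, and depend on the distribution only through the bound on $\bY$. Fix $c'>0$ and take any sequence of realizations of $\xi$ with $\sigma_n\geq c'\tau$. Along it, the method of moments gives $T_n/\sigma_n\to N(0,1)$ in conditional law, and Chebyshev's inequality gives $\hat\sigma_n/\sigma_n\to1$ in conditional probability. By \eqref{eq:sigmalower}, $\P(\sigma_n\geq c'\tau)\to1$ for a small enough $c'$. This proves the theorem for bounded $\bY$. The same argument applies along any sequence of null distributions with $\|\bY\|\leq1$ and $\Gamma\succeq cI$, which proves the uniform statement.

\subsection{Truncation}
For $M>0$, define
\[
\bY^M=\bY\one\{\|\bY\|\leq M\}-\Delta_S\E\big[\bY\one\{\|\bY\|\leq M\}\mid\bX\big].
\]
This response is bounded, and it is null because $\Delta_S^2=\Delta_S$. Since $\Delta_Sm=0$ and $\Delta_S$ is bounded on $L_4$, we have $\bY^M\to\bY$ in $L_4$.

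Let $T_n^M$ and $\hat\sigma_n^M$ be computed from $\bY^M$. Put $U=\bY-\bY^M$ and $U'=\bY+\bY^M$, which are both null. Then
\[
\bY_u^\top\bY_v-(\bY_u^M)^\top\bY_v^M=\tfrac12\big(U_u^\top U_v'+U_v^\top U_u'\big).
\]
In particular, $T_n-T_n^M=T(U,U')$, to which \eqref{eq:nullvar} applies. By the triangle inequality in $\ell_2$,
\[
(\hat\sigma_n-\hat\sigma_n^M)^2\leq\frac{2}{(n)_2^2}\sum_{u\neq v}W_{uv}^2(U_u^\top U_v')^2,
\]
and the conditional mean of the right side is twice a double edge term. Consequently,
\[
\E(T_n-T_n^M)^2+\E(\hat\sigma_n-\hat\sigma_n^M)^2\lesssim\tau^2\big(\E\|U\|^4\,\E\|U'\|^4\big)^{1/2}=\tau^2\vep_M,
\]
where $\vep_M\to0$ as $M\to\infty$. By \eqref{eq:sigmalower} and \eqref{eq:varlimit}, there is $c'>0$, not depending on $M$, such that $\P(\hat\sigma_n^M\geq c'\tau)\to1$ for every large $M$. Also $T_n^M/\hat\sigma_n^M\to N(0,1)$ for each such $M$. Letting $n\to\infty$ and then $M\to\infty$ shows that $\P(\hat\sigma_n>0)\to1$ and $T_n/\hat\sigma_n\to N(0,1)$. Uniformity in $z$ follows from the continuity of $\Phi$. \qed

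\section{Proofs of Corollary \ref{cor:test} and Corollary \ref{cor:optimal}}

The level statement in Corollary \ref{cor:test} is contained in Theorem \ref{thm:clt}. If $\theta>0$, then $T_n\pto\theta$ by Theorem \ref{thm:consistent}, while $\hat\sigma_n\pto0$ by \eqref{eq:sigmaupper}. This gives consistency.

For Corollary \ref{cor:optimal}, put $h=n^{-2/(4s+D)}$, so that $\varrho_n\asymp h^{2s}$. Since \eqref{eq:unbalanced} fails, $nh^{d_j}\geq1$ for all $j$. Hence $K_j\asymp nh^{d_j}$ and $\tau\asymp h^{-D/2}/n=h^{2s}$, and Assumption \ref{ass:K} holds. Lemma \ref{lem:graphs}(4) gives $\E\rho_j^{2s}=O(h^{2s})$, and $1/n\leq h^{2s}$. If $\theta\geq M_n\varrho_n$, Theorem \ref{thm:rate} and \eqref{eq:sigmaupper} now show that $T_n/\theta\to1$ and $\hat\sigma_n/\theta\to0$ in $L_1$, uniformly. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\subsection{Upper Bound}
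Choose $h=2^{-J}\asymp\max\{n^{-2/(4s+D)},n^{-3/(4s+D+d_1)}\}$, so that $h^{2s}\asymp\varrho_n$. Split the sample into three parts of size $\nu=\lfloor n/3\rfloor$, and put $\gamma_j=\min\{1/\nu,h^{d_j}\}$. We use two lemmas, which are proved in Appendix \ref{app:ridge}.

\begin{lemma}\label{lem:features}
For each $j$ there is a map $\varphi_j:[0,1]^{d_j}\to\R^{N_j}$, not depending on $P_j$, with $\|\varphi_j\|\leq1$, $N_j\lesssim h^{-d_j}$, and the following property. Let $\Sigma_j=\E\varphi_j(\bX^j)\varphi_j(\bX^j)^\top$, and let $\cR_j$ be the operator on $L_2(P_j)$ with kernel $\varphi_j(x)^\top(\Sigma_j+\gamma_jI)^{-1}\varphi_j(x')$. Then $0\preceq\cR_j\preceq I$, and
\[
\langle g,(I-\cR_j)g\rangle_{L_2(P_j)}\lesssim h^{2s}
\]
for every $g$ in the $s$-H\"older ball of radius $L$ on $[0,1]^{d_j}$.
\end{lemma}

Let $\hat\Sigma_j$ be the empirical version of $\Sigma_j$ computed from the first part, and put $\psi_j=(\hat\Sigma_j+I/\nu)^{-1/2}\varphi_j$.

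\begin{lemma}\label{lem:flatten}
If $X,X'\sim P_j$ are independent of each other and of the first part, then
\[
\E\big(\psi_j(X)^\top\psi_j(X')\big)^2\leq16\min\{N_j,\nu+2\}.
\]
\end{lemma}

Denote the second part by $(\bY_u,\bX_u)_{u\leq\nu}$, and the covariates of the third part by $(\tilde\bX_u)_{u\leq\nu}$. Define
\[
Z_u=\bY_u\otimes\bigotimes_{j=1}^k\Big(\psi_j(\bX_u^j)-\one\{j\in S\}\,\psi_j(\tilde\bX_u^j)\Big),\qquad V_n=\frac1{(\nu)_2}\sum_{u\neq v}Z_u^\top Z_v.
\]
Write $\E'$ and $\Var'$ for moments given the first part. The $Z_u$ are conditionally i.i.d. Since $\Delta_S$ is self-adjoint,
\[
\E'Z_1=\E'\Big[f(\bX)\otimes\bigotimes_j\psi_j(\bX^j)\Big].
\]
Put $\mu=\E'V_n=\|\E'Z_1\|^2$ and $\Lambda=\E'(Z_1^\top Z_2)^2=\|\E'Z_1Z_1^\top\|_F^2$. Then $\E'(Z_1^\top\E'Z_1)^2\leq\mu\sqrt\Lambda$, and the variance formula for $U$-statistics gives
\begin{align}\label{eq:Uvar}
\Var'V_n\lesssim\frac{\mu\sqrt\Lambda}{\nu}+\frac{\Lambda}{\nu^2}.
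\end{align}
Using $\|\bY\|\leq1$, the independence of the inputs, and Lemma \ref{lem:flatten},
\begin{align}\label{eq:Lambda}
\frac{\E\Lambda}{\nu^2}\lesssim t_n^2,\qquad\text{where}\quad t_n=\frac1n\prod_j\min\{h^{-d_j},n\}^{1/2}.
\end{align}
On $\cP_0$ we have $\mu=0$, so $\E V_n^2\lesssim t_n^2$. The test that rejects when $V_n>C_1t_n$ therefore has level $\alpha$ for a suitable constant $C_1$.

To study its power, we bound $\mu$ from below. Let
\[
z=\E\Big[f(\bX)\otimes\bigotimes_j\varphi_j(\bX^j)\Big],\qquad
\hat\Omega=I_p\otimes\bigotimes_j(\hat\Sigma_j+I/\nu),\qquad
\Omega=I_p\otimes\bigotimes_j(\Sigma_j+I/\nu).
\]
Then $\mu=z^\top\hat\Omega^{-1}z$, and $\E\hat\Omega=\Omega$ because the inputs are independent. By the Cauchy--Schwarz inequality,
\[
(z^\top\Omega^{-1}z)^2\leq\mu\cdot z^\top\Omega^{-1}\hat\Omega\,\Omega^{-1}z.
\]
The last factor has mean $z^\top\Omega^{-1}z$. By Markov's inequality, $\mu\geq(\alpha/4)\,z^\top\Omega^{-1}z$ with probability at least $1-\alpha/4$.

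Since $\nu\gamma_j\leq1$, we have $(\Sigma_j+I/\nu)^{-1}\succeq\nu\gamma_j(\Sigma_j+\gamma_jI)^{-1}$. The operators $\cR_j$ act on different inputs, so $I-\prod_j\cR_j\preceq\sum_j(I-\cR_j)$. Applying Lemma \ref{lem:features} to the sections of $f$ gives a constant $C_2$ such that
\[
z^\top\Omega^{-1}z\geq\Big(\prod_j\nu\gamma_j\Big)\Big\langle f,\prod_j\cR_jf\Big\rangle_{L_2(P_{\bX})}\geq\Big(\prod_j\nu\gamma_j\Big)(\theta-C_2h^{2s}).
\]

We claim that $h^{2s}\prod_j\nu\gamma_j\gtrsim t_n$. For $j\geq2$ we have $d_j\leq D/2$, so $nh^{d_j}\gtrsim1$ and $\nu\gamma_j\asymp1$. If $nh^{d_1}\geq1$, the claim reduces to $n^2h^{4s+D}\gtrsim1$. Otherwise it reduces to $nh^{2s+d_1}\gtrsim n^{-1/2}h^{-(D-d_1)/2}$, that is, $n^3h^{4s+D+d_1}\gtrsim1$. Both inequalities hold by the choice of $h$.

Now fix $M>0$ and take $C$ large in terms of $M$. On $\cP_1(C\varrho_n)$, the preceding bounds and \eqref{eq:Lambda} show that, with probability at least $1-\alpha/2$, both $\mu\geq Mt_n$ and $\sqrt\Lambda/\nu\lesssim t_n$. On this event, \eqref{eq:Uvar} bounds the conditional probability of $\{V_n\leq\mu/2\}$ by $O(1/M+1/M^2)$. A large enough $M>2C_1$ gives power at least $1-\alpha$, which proves part (1).

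If the marginals are known, take $\psi_j$ instead to be an orthonormal basis, in $L_2(P_j)$, of the span of the coordinates of $\varphi_j$. The projection onto this span dominates $\cR_j$. Thus $\mu\geq\theta-C_2h^{2s}$ and $\Lambda\lesssim h^{-D}$, and the same argument applies with $h\asymp n^{-2/(4s+D)}$.

\subsection{Proofs of Lemma \ref{lem:features} and Lemma \ref{lem:flatten}}\label{app:ridge}
We drop the subscript $j$.

\begin{proof}[Proof of Lemma \ref{lem:features}]
Let $M_0$ be the number of multi-indices $\kappa$ in $d$ variables with $|\kappa|<s$. Put
\[
\omega=\sum_{l=0}^J2^{l(d-2s)/2},\qquad w_l=\frac{2^{l(d-2s)/2}}{\omega}.
\]
For $0\leq l\leq J$, partition $[0,1]^d$ into dyadic cubes $Q$ of side $2^{-l}$, with centers $x_Q$. The coordinates of $\varphi$, indexed by $(l,Q,\kappa)$, are
\[
(w_l/M_0)^{1/2}\,\one\{x\in Q\}\,\big(2^l(x-x_Q)\big)^\kappa.
\]
Then $\|\varphi\|^2\leq\sum_lw_l=1$ and $N\lesssim h^{-d}$.

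Let $g_l$ be the piecewise Taylor polynomial of $g$ at level $l$, and let $g_{-1}=0$. We have $\|g-g_l\|_\infty\lesssim2^{-ls}$. On each cube of level $l$, the difference $g_l-g_{l-1}$ is a polynomial bounded by $O(2^{-ls})$, so its coefficients in the rescaled monomials are $O(2^{-ls})$. Summing over levels, $g_J=b^\top\varphi$ for a vector $b$ with
\[
\|b\|^2\lesssim\sum_{l=0}^J\frac{2^{l(d-2s)}}{w_l}=\omega^2\lesssim h^{2s-d}+(J+1)^2.
\]
The nonzero eigenvalues of $\cR$ are those of $\Sigma(\Sigma+\gamma I)^{-1}$, so $0\preceq\cR\preceq I$. Minimizing a quadratic gives
\[
\langle g,(I-\cR)g\rangle_{L_2(P)}=\min_{b}\Big\{\|g-b^\top\varphi\|_{L_2(P)}^2+\gamma\|b\|^2\Big\}\lesssim h^{2s}+\gamma h^{2s-d}+\gamma(J+1)^2.
\]
The second term is at most $h^{2s}$ because $\gamma\leq h^d$. The third is $O((\log n)^2/n)=O(h^{2s})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flatten}]
We use a leave-two-out version of the exchangeability argument in \cite{mourtada}. Let $F$ be the matrix whose $\nu+2$ rows are the features of $X$, of $X'$, and of the first part, in that order. Let $\Xi=F(F^\top F+I)^{-1}F^\top$. Its eigenvalues lie in $[0,1]$, so $\|\Xi\|_F^2\leq\min\{N,\nu+2\}$. By exchangeability, $\E\Xi_{12}^2\leq\min\{N,\nu+2\}/\nu^2$.

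Let $\Theta$ be the $2\times2$ Gram matrix of $\varphi(X)$ and $\varphi(X')$ with respect to $(\nu\hat\Sigma+I)^{-1}$. Then $\psi(X)^\top\psi(X')=\nu\Theta_{12}$. By the Woodbury identity, the upper left $2\times2$ block of $\Xi$ is $I-(I+\Theta)^{-1}$, so $\Xi_{12}=\Theta_{12}/\det(I+\Theta)$. The diagonal entries of $\Theta$ are at most one, so $\det(I+\Theta)\leq4$. Hence $|\Theta_{12}|\leq4|\Xi_{12}|$, and the result follows.
\end{proof}

\subsection{Lower Bound}
It suffices to treat a scalar $Y\in\{-1,1\}$, and to prove the bound for each term of \eqref{eq:rate} separately. In each case we construct two priors. The first is supported on $\cP_0$, the second gives probability tending to one to the alternative, and the resulting mixtures are within $\alpha/2$ in total variation. This implies part (2).

Let $1/h$ be an integer, and support $P_j$ on the grid $\{h,2h,\dots,1\}^{d_j}$. Put $a=c_0h^s$ for a small constant $c_0$. Under the null prior, $m=0$. Under the alternative prior,
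\[
m(x)=a\,\zeta(x)\,\one\{x^1\in\mathcal F\},
\]
where the $\zeta(x)$ are independent random signs. The set $\mathcal F$ and the marginals are specified below, and are independent of $\zeta$.

On the product grid, $|f|\leq2^ka$. Interpolating by disjoint smooth bumps of width $h$ gives a version of $f$ in $\mathcal H^s(L)$ when $c_0$ is small. Moreover,
\[
\theta\geq a^2P_1(\mathcal F)-\sum_{j\in S}\|\E_jm\|_{L_2(P_{\bX})}^2.
\]
Averaged over $\zeta$, the $j$-th subtracted term is at most $a^2$ times the largest atom of $P_j$. In both constructions the atoms tend to zero uniformly, and $P_1(\mathcal F)\geq1/3$ with probability tending to one. So $\theta\geq a^2/4$ with prior probability tending to one. It remains to compare the mixtures.

We use one standard identity. Suppose $t$ covariates are i.i.d.\ uniform on $N$ points, the $y_u$ are independent signs, and $\mathcal L=\E_\zeta\prod_{u\leq t}(1+ay_u\zeta(x_u))$. Writing $\mathcal L^2$ with two independent copies of $\zeta$ gives
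\begin{align}\label{eq:chisq}
\E(\mathcal L-1)^2=\E(1+a^2\bar\zeta)^t-1\leq\min\Big\{e^{t^2a^4/(2N)}-1,\ \frac{2^ta^4}{N}\Big\},
\end{align}
where $\bar\zeta$ is an average of $N$ independent signs. The first bound uses $1+x\leq e^x$. The second follows from the binomial expansion, since $\E\bar\zeta=0$ and $|\E\bar\zeta^i|\leq1/N$ for $i\geq2$.

\smallskip
\emph{The first term.} Take $h\asymp n^{-2/(4s+D)}$, let every $P_j$ be uniform on its grid, and let $\mathcal F$ be the whole grid. By \eqref{eq:chisq} with $t=n$ and $N=h^{-D}$, the chi-square divergence between the mixtures is $e^{O(c_0^4)}-1$. This is as small as we wish. The marginals are fixed, so the bound also applies to tests that know them.

\smallskip
\emph{The second term.} We may assume \eqref{eq:unbalanced}. Take $h\asymp n^{-3/(4s+D+d_1)}$, so that $R=\lfloor h^{-d_1}/n\rfloor\to\infty$. For $j\geq2$, let $P_j$ be uniform on its grid. These inputs together take $N'=h^{-(D-d_1)}$ values.

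In the first grid, choose $n$ disjoint groups of $R$ points and give each group mass $1/n$. Independently, each group is \emph{flat} or \emph{spiked} with probability $1/2$. A flat group spreads its mass uniformly. A spiked group spreads half of its mass uniformly and puts the other half on one uniformly chosen point. Both priors use this random $P_1$, and $\mathcal F$ is the union of the flat groups.

The group labels of the observations are i.i.d.\ uniform, whatever the parameters are. Given the labels, data from different groups are independent under both mixtures. Consider a group containing $t$ observations. As reference measure, take the uniform law of their covariates and responses. The null and alternative mixtures have densities $(1+\mathcal K)/2$ and $(\mathcal L+\mathcal K)/2$, respectively, where
\[
\mathcal K=\frac1R\sum_{i=1}^R\prod_{u=1}^t\frac{1+R\,\one\{x_u^1=i\}}{2}
\]
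and the points of the group are labeled $1,\dots,R$.

If the $x_u^1$ are distinct, then $\mathcal L=1$. If two of them coincide, then $\mathcal K\geq2^{-t}R$. By \eqref{eq:chisq} with $N=RN'$, the chi-square divergence for this group is
\[
\E\frac{(\mathcal L-1)^2}{2(1+\mathcal K)}\leq\frac{2^t}{R}\,\E(\mathcal L-1)^2\leq\frac{4^ta^4}{R^2N'}.
\]
The Kullback--Leibler divergence is at most the chi-square divergence, and it adds over groups. Each group count is $\mathrm{Binomial}(n,1/n)$, so $\E4^t\leq e^3$. The divergence between the full mixtures is therefore at most
\[
\frac{e^3na^4}{R^2N'}\lesssim c_0^4\,n^3h^{4s+D+d_1}\lesssim c_0^4.
\]
Pinsker's inequality and a small choice of $c_0$ complete the proof. \qed

\section{Proof of Proposition \ref{prop:dependent}}\label{app:dependent}

Cut $[0,1]^{d_1}$ into $N$ slabs of equal volume, and let $\zeta$ assign independent random signs to the slabs. Under $P_\zeta$, let $\bX$ have density $1+\zeta(x^1)m(x)$ and let $Y=\zeta(\bX^1)$. The density integrates to one because $\E_2m=0$, so $P_\zeta\in\mathcal D_\vep$.

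On the event that $\bX^1_1,\dots,\bX^1_n$ lie in different slabs, the mixture $\E_\zeta P_\zeta^n$ has density $\prod_u\frac12(1+y_um(x_u))$. This is also the density of $Q^n$. The event has $Q^n$-probability at least $1-n^2/N$. Hence $\E_Q\phi\leq\sup_{\mathcal D_\vep}\E_P\phi+n^2/N$, and we let $N\to\infty$. \qed

\section{A Technical Lemma}

The following facts are standard. Parts (1) and (3) follow the arguments of Stone \cite{stone}. We include the proofs because ties are allowed and the functions are defined on a product grid.

\begin{lemma}\label{lem:graphs}
The following hold for each $j$.
\begin{itemize}
\item[$(1)$] The entries of $G_j$, $B_j$, and $A_j$ are $O(1/K_j)$. Their absolute row and column sums, and hence their operator norms, are $O(1)$.
\item[$(2)$] If $j\in S$, then $A_j\one=0$, $\max_u|\beta_j(u)|\lesssim1/n$, and $A_j=\Pi_j(B_j+2\diag\beta_j)\Pi_j$.
\item[$(3)$] If $g\in L_2(P_{\bX})$ and $K_j/n\to0$, then $\E|G_jg-g|_2^2\to0$ and $|g|_2^2\to\E\|g(\bX)\|^2$ in $L_1$. If $g\in L_4(P_{\bX})$, then $\Var|g|_2^2\leq(k/n)\,\E\|g(\bX)\|^4$.
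\item[$(4)$] Let $s\leq1$ and $\bX^j\in[0,1]^{d_j}$. If $d_j\geq2$, then $\E\rho_j^{2s}\lesssim(K_j/n)^{2s/d_j}$. The same holds for $d_j=1$, with a constant depending on $c$, if $P_j$ has a density at least $c$ on $[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) and (2). Fix a sample point at location $x$, and cover $\R^{d_j}\setminus\{x\}$ by $O(1)$ cones with apex $x$ and angular diameter less than $\pi/3$. If $y,z$ lie in one cone and $\|y-x\|\leq\|z-x\|$, then $\|z-y\|<\|z-x\|$. So at most $K_j$ points of each cone have the fixed point as a neighbor. By the rule for marks, at most $2K_j$ other points located at $x$ do. Thus the column sums of $G_j$ are $O(1)$, and its row sums are one. It follows that $\beta_j=O(1/n)$, which gives (1).

Since the entries of $B_j$ sum to $n$, we have $\sum_u\beta_j(u)=n/(2(n-1))$. Substituting into \eqref{eq:center} gives $A_j\one=0$, so $A_j=\Pi_jA_j\Pi_j$. Now use $A_j=B_j+2\diag\beta_j-\beta_j\one^\top-\one\beta_j^\top$.

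(3) A sample point lies in the support of $P_j$ almost surely, so $\rho_j\pto0$ when $K_j/n\to0$. This gives the first claim for bounded Lipschitz $g$. Such functions are dense in $L_2(P_{\bX})$, and $\E|G_jg-g|_2^2\lesssim\E\|g(\bX)\|^2$ by (1), so the claim holds in general. The grid points $\xi_a$ and $\xi_b$ are independent unless $a_j=b_j$ for some $j$, which happens for at most a fraction $k/n$ of the pairs. This proves the variance bound. Approximation by bounded functions then gives the $L_1$ convergence.

(4) Around each sample point, place the open ball whose radius is half its $K_j$-th neighbor distance. No location lies in $K_j+1$ of these balls, since the center of the largest would then have $K_j$ points strictly closer than its $K_j$-th neighbor. Comparing volumes gives $\E\rho_j^{d_j}\lesssim K_j/n$, and Jensen's inequality applies when $d_j\geq2\geq2s$. When $d_j=1$, $c\rho_j$ is at most the $P_j$-mass of the ball of radius $\rho_j$ around $\bX_1^j$. That mass is $\mathrm{Beta}(K_j,n-K_j)$, with second moment at most $2(K_j/n)^2$. Jensen's inequality again completes the proof.
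\end{proof}

\end{document}
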